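# A Uniquely Characterised Information Decomposition Based on Cooperative Game Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ay, Polani and Virgo decompose the mutual information between several inputs and a target into one term for each set of inputs. They prove five properties of their decomposition and observe that these do not determine it. We strengthen this result to an existence and uniqueness theorem. We add three requirements: a set of inputs whose gain in the underlying maximum entropy game is the same in every context receives that gain; adjoining an independent input changes nothing; and minimal sets of equal size receive equal shares in a secret sharing scheme. Among decompositions defined for all numbers of inputs and all finite state spaces, exactly one has all eight properties. The proof rests on an exact description of the games that arise from distributions with arbitrary finite state spaces. The original decomposition changes when independent inputs are adjoined. For a fixed number of original inputs, it converges to the new decomposition as the number of adjoined inputs grows.

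## 1 Introduction

When several random variables $X_1,\dots,X_n$ carry information about a target $Y$, one would like to say how much of it is due to each variable and how much to each combination of variables. The best known approach is the partial information decomposition of Williams and Beer (2010). For three or more inputs its axioms, including nonnegativity, are incompatible with the identity axiom (Rauh et al., 2014). Perrone and Ay (2016) obtain a nonnegative decomposition from information geometry, but it has only one term for each order of interaction.

Ay, Polani and Virgo (2020) obtain one term for each set of inputs. They treat these sets as players in a cooperative game defined by maximum entropy, and average each player's gain over the maximal chains of a lattice. Their Theorem 1 states that the result is nonnegative, complete, symmetric and additive, and obeys an analogue of the identity axiom. They point out that other weightings of the chains have the same properties. To justify the uniform weighting, their Theorem 2 identifies it with the value of Faigle and Kern (1992).

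Kroupa, Vannucci and Votroubek (2022), the closest subsequent work, study alternatives such as random-order and sharing values. Their axioms, like those of Faigle and Kern, concern operators on the vector space of all games. They work in that space partly because the games induced by distributions on fixed state spaces form a non-convex set. This leaves open whether axioms about probability distributions alone can single out a decomposition.

We show that they can. Throughout, random variables have finite state spaces and information is measured in bits. A *predictor* is a non-empty set $A\subseteq[n]=\{1,\dots,n\}$, and $X_A=(X_i)_{i\in A}$. A *decomposition* is any rule that assigns a real number $J_A(p)$ to each predictor $A$ and each joint distribution $p$ of $X=(X_1,\dots,X_n)$ and $Y$. We do not assume that it is continuous, or that it depends on $p$ only through a game. Our results are as follows.

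- Exactly one decomposition, defined for all $n$ and all finite state spaces, has the five properties of Ay, Polani and Virgo and three further ones (Theorem 1). We call it the *graded contribution*.
- A game arises from some distribution if and only if it is monotone and satisfies a locality condition (Theorem 2).
- For each $n$, four of the eight properties characterise the weighted averages over maximal chains (Theorem 3).
- For fixed $n$, the decomposition of Ay, Polani and Virgo converges to the graded contribution as independent inputs are adjoined (Theorem 4).

Section 2 reviews the input lattice and Section 3 defines the graded contribution. Section 4 states the main theorem and Section 5 gives examples. The game-theoretic results, including uniqueness, are proved in Section 6, and the limit theorem in Section 7.

## 2 Background: the input lattice

### 2.1 Complexes, chains and games

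Let $P_n$ be the set of predictors. A *complex* is a set $S\subseteq P_n$ that contains all non-empty subsets of its members. We omit the empty face throughout. Ordered by inclusion, the complexes form the *input lattice* $L_n$, with bottom $\bot=\emptyset$ and top $\top=P_n$.

Each edge of its Hasse diagram has the form $(S,S\cup\{A\})$ with $A\notin S$. We write $\mathcal E_A$ for the set of edges that add $A$. A maximal chain $\gamma$ contains exactly one edge $e(\gamma,A)$ of each $\mathcal E_A$. We therefore identify maximal chains with orderings of $P_n$ in which every set comes after its proper subsets.

A *game* is a function $v:L_n\to\mathbb R$ with $v(\bot)=0$. Its *gain* along an edge $e=(S,S')$ is $\Delta_ev=v(S')-v(S)$. A game is *monotone* if all its gains are nonnegative, and *strictly monotone* if they are all positive.

### 2.2 Split distributions and information games

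For a distribution $p$ and a complex $S$, let
$$M_S=\{q:\ q_X=p_X,\ q_Y=p_Y,\ q_{X_AY}=p_{X_AY}\text{ for all }A\in S\}.$$
The *split distribution* $p_S$ is the unique maximiser of entropy in $M_S$. On $M_S$ we have $I_q(X;Y)=H(X)+H(Y)-H(q)$. The game of Ay, Polani and Virgo can therefore be written as
$$v_p(S)=D_{\rm KL}(p_S\,\|\,p_Xp_Y)=\min_{q\in M_S}I_q(X;Y),\tag{1}$$
and $p_S$ is the only minimiser. We call $v_p$ the *information game* of $p$. It is monotone, and $v_p(\top)=I(X;Y)$.

For two distributions with $n$ inputs each, $p'\otimes p''$ denotes the distribution of $X_i=(X_i',X_i'')$ and $Y=(Y',Y'')$, where the two systems are independent.

Let $F$ be a non-empty antichain of predictors. We call $p$ a *secret sharing scheme with minimal sets $F$* if $X_B$ determines $Y$ whenever $B$ contains a member of $F$, and is independent of $Y$ otherwise. Such schemes were used as test cases for information decomposition by Rauh (2017).

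To *share* an element $z$ of a finite abelian group among $A$, draw $(z_i)_{i\in A}$ uniformly subject to $\sum z_i=z$, and give $z_i$ to input $i$. Every proper subtuple is then uniform, whatever $z$ is. Sharing a fair bit $Y$ independently among each $A\in F$ gives a scheme with minimal sets $F$ (Benaloh and Leichter, 1990).

**Lemma 1.**

(a) $v_{p'\otimes p''}=v_{p'}+v_{p''}$.

(b) If $p^+$ is obtained from $p$ by adjoining inputs that are jointly independent of $(X,Y)$, then $v_{p^+}(S)=v_p(S\cap P_n)$.

(c) A secret sharing scheme with minimal sets $F$ has the game $H(Y)\,u_F$, where $u_F(S)=1$ if $S\cap F\ne\emptyset$ and $u_F(S)=0$ otherwise.

*Proof.* (a) The product of the two split distributions is feasible in (1), which gives "$\le$". Under any feasible $q$ the vectors $X'$ and $X''$ are independent, so
$$I_q(X;Y)\ge I_q(X';Y)+I_q(X'';Y)\ge I_q(X';Y')+I_q(X'';Y'').$$
The two marginals of $q$ are feasible for $p'$ and $p''$, which gives "$\ge$".

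(b) A feasible distribution for $p$ and $S\cap P_n$ extends to one for $p^+$ and $S$ by adjoining the new inputs independently. This preserves the mutual information. Conversely, deleting the new inputs preserves feasibility and cannot increase the mutual information.

(c) If $S\cap F=\emptyset$, no member of $S$ contains a member of $F$, so $p_Xp_Y\in M_S$. Otherwise $X$ determines $Y$ under every $q\in M_S$. ∎

## 3 Defining the graded contribution as a sum over chains

A probability distribution $\mu$ on the maximal chains defines the *chain average*
$$I^\mu_A(p)=\sum_\gamma\mu(\gamma)\,\Delta_{e(\gamma,A)}v_p.\tag{2}$$
The *information contribution* $I_A$ of Ay, Polani and Virgo is the case of uniform $\mu$.

Call a maximal chain *graded* if it adds the predictors in order of non-decreasing size. The *graded contribution* $G_A$ is the chain average for the uniform distribution on graded chains. Explicitly, let $|A|=k$ and $d=\binom nk$, and let $K_j$ be the complex of all predictors of size at most $j$. Then
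$$G_A(p)=\sum_{F\subseteq\binom{[n]}k\setminus\{A\}}\frac{|F|!\,(d-|F|-1)!}{d!}\Big(v_p(K_{k-1}\cup F\cup\{A\})-v_p(K_{k-1}\cup F)\Big).$$
This is the ordinary Shapley (1953) value among the predictors of size $k$, computed once all smaller predictors are present. For abstract games, rules that admit players in priority classes are due to Kalai and Samet (1987).

The terms of size $k$ sum to $v_p(K_k)-v_p(K_{k-1})$. The graded contribution thus refines the decomposition by orders of Perrone and Ay (2016).

## 4 Properties of the graded contribution

Properties I–V below are those in Theorem 1 of Ay, Polani and Virgo.

**Theorem 1.** *The decomposition $J=G$ has the following properties.*

I. $J_A(p)\ge0$. (*nonnegativity*)

II. $\sum_AJ_A(p)=I(X;Y)$. (*completeness*)

III. Permuting the inputs permutes the terms accordingly. (*symmetry*)

IV. If $Y=(X_1,\dots,X_n)$ and $|A|>1$, then $J_A(p)=0$. (*singleton*)

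V. $J_A(p'\otimes p'')=J_A(p')+J_A(p'')$. (*additivity*)

VI. If $\Delta_ev_p=c$ for every $e\in\mathcal E_A$, then $J_A(p)=c$. (*constant gain*)

VII. Adjoining an input $X_{n+1}$ that is independent of $(X,Y)$ leaves $J_A$ unchanged for $A\subseteq[n]$, and all new terms are zero. (*irrelevance*)

VIII. In a secret sharing scheme, minimal sets of equal size have equal terms. (*equal treatment*)

*Conversely, a decomposition that is defined for all $n$ and all finite state spaces, and satisfies I, II and V–VIII, is equal to $G$.*

Property VI is the dummy axiom of game theory, and is the only one that mentions split distributions. It constrains $J_A$ only when all maximal chains agree about $A$.

*Proof that $G$ has properties I–VIII.* Every chain average satisfies I by monotonicity, II because the gains along a chain telescope, V by Lemma 1(a), and VI by (2). Property III holds because permutations of the inputs preserve the set of graded chains.

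For IV, write $Y=(Y_1,\dots,Y_n)$ and take an edge $(S,S\cup\{A\})$ with $|A|>1$. Every singleton contained in $A$ belongs to $S$, so $X_A=Y_A$ almost surely under $p_S$. Since $p_S$ and $p$ have the same $Y$-marginal, they have the same $(X_A,Y)$-marginal. Hence $p_S\in M_{S\cup\{A\}}$ and the gain is zero. This is the argument of Ay, Polani and Virgo.

For VII, deleting the predictors that contain $n+1$ from a uniform graded ordering of $P_{n+1}$ leaves a uniform graded ordering of $P_n$. Now apply Lemma 1(b).

For VIII, Lemma 1(c) shows that each chain gives all of $H(Y)$ to the first member of $F$ that it adds. Hence $G$ divides $H(Y)$ equally among the members of $F$ of least size, and gives zero to every other predictor. ∎

The converse is proved in Section 6.3.

## 5 Examples

For $n\le2$ every maximal chain is graded, so $G_A=I_A$. The two decompositions first differ for three inputs.

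**Example 5.1.** Let $Y$ and $X_2$ be independent fair bits, and let $X_1=Y$ and $X_3=X_2\oplus Y$. This is a secret sharing scheme with minimal sets $\{1\}$ and $\{2,3\}$. Of the 48 maximal chains, four add $\{2,3\}$ before $\{1\}$. The non-zero terms are therefore as follows.

| predictor | $I_A$ | $G_A$ |
|---|---|---|
| $\{1\}$ | $11/12$ | $1$ |
| $\{2,3\}$ | $1/12$ | $0$ |

By Theorem 4 below, the entry $1/12$ tends to zero as constant inputs are adjoined. So the information contribution does not satisfy VII.

**Example 5.2.** Let $Y\in\{0,1\}$ be fair, let $X_1$ be uniform on $\{1,\dots,K\}$ and independent of $Y$, and let $X_2=X_1+Y$. The complexes $\{\{1\}\}$ and $\{\{2\}\}$ have values $0$ and $1/K$, but their union has value $1$. Indeed, under any feasible $q$, both $Y$ and $X_2-X_1$ are fair bits. The pair marginals fix $\mathbb E_q[Y(X_2-X_1)]=1/2$, which forces $Y=X_2-X_1$.

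In this example, separate marginal constraints determine the target because it is a sum of functions of the separate inputs. The next section uses this mechanism for all complexes at once.

## 6 Cooperative game theory and uniqueness

### 6.1 The games that arise from distributions

Call a game *local* if, for all complexes $S$ and $T$,
$$v(S)=v(T)=v(S\cap T)\quad\Longrightarrow\quad v(S\cup T)=v(S\cap T).\tag{3}$$
This is a lattice form of the locality axiom for LP-type problems (Sharir and Welzl, 1992). Every strictly monotone game is local, because the hypothesis of (3) then forces $S=T$.

**Theorem 2.** *A game $v$ on $L_n$ is the information game of some distribution with finite state spaces if and only if it is monotone and local. If in addition $v(\top)\le1$, the target can be taken to be a fair bit.*

Kroupa et al. (2022) remark that information games have no special property besides monotonicity. Theorem 2 shows that this is true of their closure and identifies the one further constraint. It also shows that they form a convex cone once the state spaces are allowed to vary. An earlier result in the same spirit, on the possible orderings of Bayes errors of feature subsets, is due to Cover and Van Campenhout (1977).

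*Proof.* We already know that $v_p$ is monotone. Under the hypothesis of (3), uniqueness of the minimiser in (1) gives $p_S=p_{S\cap T}=p_T$. This distribution lies in $M_S\cap M_T=M_{S\cup T}$, so $v_p$ is local.

Conversely, let $v$ be monotone and local. We may assume $v(\top)\le1$, since by Lemma 1(a) we can realise $v/k$ and take $k$ independent copies.

Let $\Omega$ be the group of integer arrays $w=(w_{A,S})$, indexed by the pairs with $A\in S\in L_n$. Put
$$w_A=(w_{A,S})_{S\ni A},\qquad w|_S=(w_A)_{A\in S},\qquad \ell_S(w)=\sum_{A\in S}w_{A,S}.$$
The form $\ell_S$ depends only on $w|_S$, and different forms involve disjoint sets of coordinates. We will construct a finitely supported random pair $(W,Y)\in\Omega\times\{\pm1\}$, with $Y$ fair, such that for every complex $S$:

(A) $\ell_S(W)\in\{0,Y\}$ almost surely, and $\mathbb P(\ell_S(W)\neq0)=v(S)$;

(B) $\mathbb P(W|_S=u,\,Y=1)=\mathbb P(W|_S=u,\,Y=-1)$ whenever $\ell_S(u)=0$.

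*Step 1: separating the level sets.* Call a monotone game *separated* if each of its non-empty level sets has a largest member. We show that $v$ is the average of two separated games with top value $v(\top)$.

By monotonicity and (3), the family $\{T\supseteq S:v(T)=v(S)\}$ is closed under unions. Let $\overline S$ be its largest member. If $S\subseteq T$ and $v(S)=v(T)$, then $\overline S=\overline T$, since each of these belongs to the family that defines the other.

Choose a real function $\theta$ on the complexes of the form $\overline S$ that vanishes at $\overline\bot$ and $\top$, and distinguishes any two of them with equal $v$-value. This is possible because $\overline\bot$ and $\top$ either coincide or have different values. Put
$$v^\pm(S)=v(S)\pm\delta\,\theta(\overline S).$$
For small $\delta>0$, both games preserve all strict inequalities between values of $v$. They also preserve equalities between comparable complexes, so they are monotone. Their level sets are the fibres of $S\mapsto\overline S$, and the fibre through $S$ has largest member $\overline S$.

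If two laws satisfy (A) and (B) for $v^+$ and $v^-$ respectively, their equal mixture satisfies (A) and (B) for $v$. In Step 2 we may therefore assume that $v$ is separated.

*Step 2: constructing $(W,Y)$.* Let $0=a_0<\dots<a_m\le1$ be the values of $v$. If $m=0$, take $W=0$. Otherwise put $d_j=a_j-a_{j-1}$, let $C_j$ be the largest complex with value $a_j$, and define $r(S)$ by $v(S)=a_{r(S)}$. Then $S\subseteq C_{r(S)}$, and $S\subseteq C_j$ implies $r(S)\le j$.

For $1\le j\le m$ and $y=\pm1$, let
$$\Omega_j^y=\{w:\ \ell_S(w)=y\text{ if }r(S)\ge j,\ \ \ell_S(w)=0\text{ if }r(S)<j\}.$$
This is a coset of the subgroup $\Omega^0$ on which all the forms vanish. Write $\pi_j(w)=w|_{C_{j-1}}$. We claim that for all $i\ge j$ and both signs $y$,
$$\pi_j(\Omega_i^y)=Z_j:=\{u\in\pi_j(\Omega):\ \ell_S(u)=0\text{ for all }S\subseteq C_{j-1}\}.\tag{4}$$
The inclusion "$\subseteq$" holds because $S\subseteq C_{j-1}$ implies $r(S)<i$. For "$\supseteq$", each $S\not\subseteq C_{j-1}$ has a member $A\notin C_{j-1}$. The coordinate $w_{A,S}$ is not fixed by $u$ and occurs in no other form, so it can be chosen to give $\ell_S$ the required value.

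By (4) we can choose $b_j^\pm\in\Omega_j^\pm$ with $\pi_jb_j^+=\pi_jb_j^-$. For $i>j$ we can also choose $h_{ij}\in\Omega^0$ with $\pi_j(b_i^++h_{ij})=\pi_jb_i^-$.

Let $\varepsilon=2^{-m}\min_jd_j$. Take a finitely supported probability measure $\lambda$ on $\Omega^0$ that changes by at most $\varepsilon$ in $\ell^1$-norm under each translation $h_{ij}$. The uniform measure on a large box, with respect to a basis of the free abelian group $\Omega^0$, will do. Let $\lambda_j^\pm$ be its translate by $b_j^\pm$. Writing $\pi_j$ also for the push-forward, we have
$$\pi_j(\lambda_j^+-\lambda_j^-)=0,\qquad \|\pi_j(\lambda_i^+-\lambda_i^-)\|_1\le\varepsilon\quad(i>j).\tag{5}$$

We now cancel these small errors exactly. By downward induction on $j$ we construct numbers $0\le\kappa_j\le2^{m-j}\varepsilon$ and finitely supported nonnegative measures $\rho_j^\pm$ on $\Omega_j^\pm$, each of mass $\kappa_j$. With
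$$\nu_j^\pm=(d_j-\kappa_j)\lambda_j^\pm+\rho_j^\pm,\qquad \sigma_j=\sum_{i\ge j}(\nu_i^+-\nu_i^-),\qquad\sigma_{m+1}=0,$$
they will satisfy
$$\pi_j\sigma_j=0.\tag{6}$$
The bound on $\kappa_j$ makes $\nu_j^\pm$ a nonnegative measure of mass $d_j$.

Suppose this has been done for all $i>j$. The signed measure $\tau=\pi_j\sigma_{j+1}$ has total mass zero and is supported in $Z_j$. Let $\kappa_j$ be the common mass of its positive and negative parts $\tau^+$ and $\tau^-$. By (5),
$$2\kappa_j\le\sum_{i>j}(d_i\varepsilon+2\kappa_i)\le\varepsilon+2(2^{m-j}-1)\varepsilon,$$
so $\kappa_j\le2^{m-j}\varepsilon$. Using (4), lift $\tau^-$ point by point to a measure $\rho_j^+$ on $\Omega_j^+$, and lift $\tau^+$ to a measure $\rho_j^-$ on $\Omega_j^-$. Then $\pi_j\sigma_j=\tau+\tau^--\tau^+=0$, which completes the induction.

Let $Y$ be a fair sign. Given $Y=y$, draw $W$ from $\sum_j\nu_j^y$, with the remaining mass $1-a_m$ placed at $0\in\Omega$. Condition (A) holds because $\sum_{j\le r(S)}d_j=v(S)$. On the set $\{\ell_S=0\}$, the two conditional laws of $W$ differ by $\sigma_{r(S)+1}$. By (6), this measure has zero marginal on $C_{r(S)}$, which contains $S$. This proves (B).

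*Step 3: constructing the inputs.* Take $(W,Y)$ satisfying (A) and (B). Encode each $W_A$ as an element of a finite abelian group and share it among $A$, using fresh randomness for each $A$. Let $X_i$ consist of all shares given to $i$, and let $p$ be the law of $(X,Y)$. Then $X_A$ determines $W_A$. Moreover, $X$ is conditionally independent of $Y$ given $W$, and the conditional law of $X_B$ given $W$ depends only on $(W_A)_{A\subseteq B}$.

Fix $S$ and regard $\ell_S$ as a function of $X$. For $q\in M_S$,
$$\mathbb E_q[Y\ell_S]=\sum_{A\in S}\mathbb E_q[YW_{A,S}]=\mathbb E_p[Y\ell_S]=v(S)=\mathbb E_q|\ell_S|.$$
So under $q$ we have $Y=\ell_S$ on the event $\{\ell_S\ne0\}$, which has probability $v(S)$. Hence $H_q(Y\mid X)\le1-v(S)$, that is, $I_q(X;Y)\ge v(S)$.

Now let $q(x,y)=p_X(x)(1+y\ell_S(x))/2$. By (A) and (B), the pair $(W|_S,Y)$ has the same law under $q$ and $p$. Under both, $X$ is generated from $W$ by the same kernel, independently of $Y$. Hence $(X_B,Y)$ has the same law under both for every $B\in S$, and $q\in M_S$. Since $I_q(X;Y)=v(S)$, we conclude that $v_p(S)=v(S)$. ∎

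### 6.2 Characterising the sums over maximal chains

**Theorem 3.** *Fix $n$. A decomposition defined for all distributions with $n$ inputs and finite state spaces satisfies I, II, V and VI if and only if it equals $I^\mu$ for some probability distribution $\mu$ on the maximal chains that does not depend on $p$.*

The new part of the proof shows that such a decomposition must be a linear function of the information game. After that we follow the argument of Weber (1988) for random-order values. See Kroupa et al. (2022) for these values on the present lattice.

*Proof.* Chain averages have these properties by Section 4. Conversely, let $J$ have them, and let $g$ be the game $g(S)=|S|$. For any game $v$ and all large $c$, the game $v+cg$ is strictly monotone. By Theorem 2 it is an information game.

Suppose $v_p=v_{p'}$. Choose $c$ and a distribution $q$ with $v_q=cg-v_p$. Both $p\otimes q$ and $p'\otimes q$ have the game $cg$, all of whose gains equal $c$. By V and VI,
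$$J_A(p)+J_A(q)=c=J_A(p')+J_A(q).$$
Thus $J_A(p)=\Phi_A(v_p)$ for a function $\Phi_A$ on information games, and $\Phi_A$ is additive by V.

Every game is a difference of two information games, so $\Phi_A$ extends uniquely to an additive function on all games. By I it is nonnegative on the non-empty open set of strictly monotone games. An additive function on a finite-dimensional space that is bounded below on a ball is linear. So $\Phi_A$ is linear, and by continuity it is nonnegative on all monotone games. By II and linearity, $\sum_A\Phi_A(v)=v(\top)$ for every game $v$.

If $\Delta_ev=0$ for all $e\in\mathcal E_A$, then VI gives $\Phi_A(v)=\Phi_A(v+cg)-\Phi_A(cg)=0$ for large $c$. Hence there are real weights $\omega_e$ with
$$\Phi_A(v)=\sum_{e\in\mathcal E_A}\omega_e\,\Delta_ev.$$
For $e=(S,S\cup\{A\})$, the monotone game $T\mapsto\mathbf 1[T\supsetneq S]$ has gain $1$ along $e$ and gain $0$ along the other edges of $\mathcal E_A$. So $\omega_e\ge0$.

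Finally, apply $\sum_A\Phi_A(v)=v(\top)$ to the indicator of a single complex $S\ne\bot$. The weight entering $S$ minus the weight leaving it is $1$ if $S=\top$ and $0$ otherwise. Thus $\omega$ is a nonnegative unit flow from $\bot$ to $\top$ in an acyclic graph. Such a flow is a convex combination of directed paths, and the coefficients give $\mu$. ∎

### 6.3 Uniqueness of the graded contribution

**Lemma 2.** *The games $u_F$, with $F$ a non-empty antichain of predictors, form a basis of the space of games.*

*Proof.* Let $T$ be the largest complex disjoint from $F$. The map $F\mapsto T$ is a bijection onto $L_n\setminus\{\top\}$, and $u_F(S)=1-\mathbf 1[S\subseteq T]$. The functions $S\mapsto\mathbf 1[S\subseteq T]$ with $T\in L_n$ form a basis of $\mathbb R^{L_n}$, because their matrix is unitriangular. The one with $T=\top$ is the constant $1$. So the $u_F$ together with $1$ form a basis, and the $u_F$ form a basis of the functions that vanish at $\bot$. ∎

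*Proof of the converse in Theorem 1.* By Theorem 3, for each $n$ we have $J=I^{\mu_n}$ for some $\mu_n$. By Lemma 2 it suffices to compare $J$ and $G$ on a secret sharing scheme $p$ with minimal sets $F\subseteq P_n$ and a one-bit target. For such a scheme, $J_B(p)=0$ if $B\notin F$, and
$$J_B(p)=\mu_n(B\text{ is the first member of }F)\qquad(B\in F).\tag{7}$$
In particular, VIII implies the following for every $N$: under $\mu_N$, each member of a family of predictors of equal size is equally likely to come first in that family.

Let $A,B\in F$ with $|A|<|B|$. Adjoin $N-n$ constant inputs, which leaves the minimal sets unchanged. By VII and (7),
$$J_B(p)\le\mu_N(B\text{ precedes }A).$$
If $B$ precedes $A$, it precedes every superset of $A$ in $[N]$ of size $|B|$. The set $B$ is not one of these supersets, since $F$ is an antichain. Applying the preceding observation to $B$ together with these supersets gives
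$$J_B(p)\le\left(1+\binom{N-|A|}{|B|-|A|}\right)^{-1}.$$
Letting $N\to\infty$ shows that $J_B(p)=0$. So only the members of $F$ of least size have non-zero terms. By VIII and II they share the one bit equally, as they do under $G$. ∎

None of the three added properties can be dropped, even when I–V are all retained.

- **Without VI.** Give each singleton its Shapley value in the game $B\mapsto I(X_B;Y)$, and give zero to larger predictors.
- **Without VII.** Use $I_A$ for $n=3$ and $G_A$ otherwise. Property VIII holds because, for $n=3$, two members of an antichain that have equal size are exchanged by a permutation preserving the antichain.
- **Without VIII.** Order the inputs uniformly at random, and average over the resulting colexicographic orderings of the predictors. This gives $1/3$ to $\{2,3\}$ in Example 5.1.

### 6.4 Comparison to the Faigle–Kern characterisation

Faigle and Kern fix their value by linearity, a carrier axiom, and a "hierarchical strength" axiom for the inclusion games $\zeta_T(S)=\mathbf 1[T\subseteq S]$, where $T\neq\bot$. Every chain average satisfies the first two.

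If $T$ has distinct maximal members $A$ and $B$, then $\zeta_T$ violates (3) for the pair $T\setminus\{A\}$, $T\setminus\{B\}$. No distribution has this game, although it is a limit of information games. If $T$ has a single maximal member, the hierarchical strength axiom only says that the other members of $T$ receive zero. Every chain average satisfies this too.

So the Faigle–Kern axioms, when imposed only on information games, do not distinguish between weightings of the chains. By contrast, every requirement in Theorem 1 concerns actual distributions, and none involves counting chains.

## 7 The limit of many irrelevant inputs

**Theorem 4.** *Fix $n$. Choose a maximal chain of $L_N$ uniformly and restrict its ordering to $P_n$. As $N\to\infty$, the law of the restriction converges to the uniform distribution on graded chains.*

*Consequently there are numbers $\epsilon_{n,N}\to0$ with the following property. If $p$ has $n$ inputs, and $p^+$ is obtained by adjoining $N-n$ inputs jointly independent of $(X,Y)$, then*
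$$\sum_{A\in P_n}|I_A(p^+)-G_A(p)|\le\epsilon_{n,N}\,I(X;Y).$$

The first assertion concerns random linear extensions of the Boolean lattice, whose number was estimated by Brightwell and Tetali (2003). For general posets of large width, Aires (2026) finds nearly uniform behaviour on some small set of elements. Here we need the limiting law on a prescribed set.

We use a conical version of the order polytope (Stanley, 1986), with a correlation inequality in the manner of Shepp (1982). The proof relies on three published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Klartag (2013, Theorem 1.1 with $k=2$).** Suppose $z$ has density $e^{-U}$ on the positive orthant, and $U(x_1^2,\dots,x_d^2)$ is convex. Then every integrable, locally Lipschitz $\psi$ satisfies
$$\operatorname{Var}\psi(z)\le4\sum_i\mathbb E\big[z_i^2\,(\partial_i\psi(z))^2\big].\tag{8}$$
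The hypothesis holds if the density is log-concave and non-increasing in each coordinate.
- **Preston (1974); see also Karlin and Rinott (1980).** If probability densities on $\mathbb R^d$ satisfy $f(x\vee y)g(x\wedge y)\ge f(x)g(y)$ for all $x,y$, then $f$ stochastically dominates $g$. By Strassen (1965), the two laws then have a coordinatewise ordered coupling.

Let $1\le k\le n<N$ and $D_k=\binom Nk$. Consider nonnegative arrays $(x_A)$, indexed by the sets $A\subseteq[N]$ with $|A|\ge k$, such that $x_A\le x_B$ whenever $A\subseteq B$. Let $Q_k$ be the probability measure on these arrays with density proportional to $\exp(-x_{[N]})$.

Split this cone according to the order of the coordinates, and use successive differences as variables. This shows that under $Q_k$ the order is uniform among orderings compatible with inclusion. The successive differences, starting from $0$, are independent standard exponentials and are independent of the order.

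**Lemma 3.** *Let $s$ have law $Q_k$, and put $z_A=s_A/D_k$ for $|A|=k$.*

(a) *Each $z_A$ has density at most $1$, and $\mathbb P(z_A>x)\le e^{-x}$.*

(b) *As $N\to\infty$, every subsequential limit in law of $(z_A)_{A\in\binom{[n]}k}$ has independent, identically distributed coordinates with density at most $1$.*

*Proof.* The joint density of $(z_A)_{|A|=k}$ is log-concave by Prékopa's theorem. It is non-increasing in each coordinate, because raising one of them shrinks the region available to the coordinates of larger sets. Thus (8) applies. The density $h$ of a single $z_A$ is also log-concave and non-increasing.

(a) Given that $A$ is in position $r$ of the ordering, $s_A$ is a sum of $r$ standard exponentials. The density of $s_A$ at $0$ is therefore the probability that $A$ comes first, which is $1/D_k$ by symmetry. Hence $h\le h(0)=1$. The function $\mathbb P(z_A>x)$ is log-concave, with value $1$ and right derivative $-1$ at $0$, so it is at most $e^{-x}$.

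(b) For each $A\in\binom{[n]}k$, fix a smooth, compactly supported function $\varphi_A$ on $\mathbb R$. We prove by induction on $|F|$ that, for $F\subseteq\binom{[n]}k$,
$$\mathbb E\prod_{A\in F}\varphi_A(z_A)-\prod_{A\in F}\mathbb E\varphi_A(z_A)\longrightarrow0.\tag{9}$$
This is trivial if $|F|\le1$. Otherwise choose $i\in[n]$ that lies in some but not all members of $F$. Write the product as $\psi_0\psi_1$, where $\psi_1$ collects the factors with $i\in A$.

For $n<j\le N$, let $\psi_1^j$ be obtained from $\psi_1$ by replacing each argument $z_A$ with $z_{(A\setminus\{i\})\cup\{j\}}$. Let $\bar\psi$ be the average of these $N-n$ functions. The transposition of $i$ and $j$ preserves $Q_k$ and fixes $\psi_0$. Hence $\mathbb E\bar\psi=\mathbb E\psi_1$ and $\mathbb E[\psi_0\bar\psi]=\mathbb E[\psi_0\psi_1]$.

The functions $\psi_1^j$ depend on disjoint sets of at most $|F|$ coordinates, and both $\varphi_A(x)$ and $x\varphi_A'(x)$ are bounded. So (8) gives $\operatorname{Var}\bar\psi=O(1/(N-n))$. By the Cauchy–Schwarz inequality, $\mathbb E[\psi_0\psi_1]-\mathbb E\psi_0\,\mathbb E\psi_1\to0$. Applying the induction hypothesis to $\psi_0$ and $\psi_1$ proves (9).

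Thus every subsequential limit has independent coordinates. They have the same law by symmetry, and density at most $1$ by (a). ∎

*Proof of Theorem 4.* Let $t$ have law $Q_1$, so that the order of its coordinates is a uniform maximal chain of $L_N$. Put $R_k=\max_{|A|=k}t_A$ and $R_0=0$. Let $\mathcal H_k$ be the $\sigma$-field generated by the $t_B$ with $|B|<k$.

*Comparison with $Q_k$.* For a nonnegative vector $b=(b_A)_{|A|=k}$, let $Q_{k,b}$ be $Q_k$ conditioned on $x_A\ge b_A$ for all $|A|=k$. If $b\le b'$, the densities of $Q_{k,b'}$ and $Q_{k,b}$ satisfy Preston's condition. Indeed, if $x$ and $y$ lie in their respective supports, then so do $x\vee y$ and $x\wedge y$, and the sum of the two top coordinates is unchanged. If all entries of $b$ equal $R$, then $Q_{k,b}$ is the translate of $Q_k$ by $R$ in every coordinate.

Given $\mathcal H_k$, the array $(t_A)_{|A|\ge k}$ has law $Q_{k,b}$ with $b_A=\max_{\emptyset\ne B\subsetneq A}t_B\le R_{k-1}$, where $b=0$ if $k=1$. This law lies stochastically between $Q_k$ and its translate by $R_{k-1}$. It can therefore be coupled with an array $s$ of law $Q_k$ so that
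$$s_A\le t_A,\qquad\mathbb E[t_A-s_A\mid\mathcal H_k]\le R_{k-1}.\tag{10}$$
The upper comparison, Lemma 3(a) and a union bound also give
$$\mathbb ER_k\le\mathbb ER_{k-1}+D_k\int_0^\infty\min(1,D_ke^{-x})\,dx=\mathbb ER_{k-1}+D_k(1+\ln D_k).$$
Hence $\mathbb ER_{k-1}=O(N^{k-1}\ln N)$, and $R_{k-1}/D_k\to0$ in probability.

*The order on one level.* Let $F=\binom{[n]}k$ and $f=|F|$, and fix an ordering $\alpha_k$ of $F$. Let $\Lambda_k$ be the event that the numbers $(t_A)_{A\in F}$ all exceed $R_{k-1}$ and are in the order $\alpha_k$.

For $0<\delta<1$, let $\eta_N(\delta)$ be the $Q_k$-probability that two of the numbers $0$ and $(s_A)_{A\in F}$ differ by at most $\delta D_k$. Lemma 3(a) gives tightness, so Lemma 3(b) implies
$$\limsup_N\eta_N(\delta)\le f^2\delta,\qquad Q_k(F\text{ is in the order }\alpha_k)\to1/f!\,.$$

Suppose that $R_{k-1}\le\delta^2D_k$. By (10) and Markov's inequality, the conditional probability that $t_A-s_A>\delta D_k$ for some $A\in F$ is at most $f\delta$. Outside this event and the event defining $\eta_N(\delta)$, the arrays $s$ and $t$ order $F$ in the same way, and $t_A>R_{k-1}$ for all $A\in F$. Therefore
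$$\big|\mathbb P(\Lambda_k\mid\mathcal H_k)-Q_k(F\text{ is in the order }\alpha_k)\big|\le\eta_N(\delta)+f\delta.$$
Letting $N\to\infty$ and then $\delta\to0$ shows that $\mathbb P(\Lambda_k\mid\mathcal H_k)\to1/f!$ in $L^1$.

*Combining the levels.* The events $\Lambda_1,\dots,\Lambda_{k-1}$ belong to $\mathcal H_k$. By induction,
$$\mathbb P(\Lambda_1\cap\dots\cap\Lambda_n)\longrightarrow\prod_{k=1}^n\frac1{\binom nk!}.$$
On this event the restriction to $P_n$ is the graded chain $(\alpha_1,\dots,\alpha_n)$. These limits sum to $1$ over the graded chains, which proves the first assertion.

By Lemma 1(b), $I_A(p^+)$ for $A\in P_n$ is the chain average of $p$ under the law of the restriction. Along every chain the gains are nonnegative and sum to $I(X;Y)$. The second assertion follows, with $\epsilon_{n,N}$ the $\ell^1$-distance between that law and its limit. ∎

## 8 Discussion

The construction of Ay, Polani and Virgo involves two choices once the split distributions are fixed: to average over maximal chains, and to weight the chains uniformly. Theorem 3 shows that the first is forced by nonnegativity, completeness, additivity and constant gain. Theorem 1 shows that irrelevance and equal treatment then determine the decomposition, and that the result is the graded contribution. By Theorem 4, the uniform weighting gives the same answer in the limit of many irrelevant inputs.

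Three limitations should be kept in mind. First, property VI takes the maximum entropy game as given, so the uniqueness is relative to that game. Second, the proof of Theorem 2 uses large state spaces, and we make no uniqueness claim for decompositions defined only on state spaces of bounded size. Third, the convergence in Theorem 4 is uniform over distributions after normalising by $I(X;Y)$, but the proof gives no explicit rate.

## References

Aires, M. (2026). Proof of the Kahn Saks conjecture. arXiv:2609.30895.

Ay, N., Polani, D. and Virgo, N. (2020). Information decomposition based on cooperative game theory. *Kybernetika* 56, 979–1014. Theorem numbers refer to arXiv:1910.05979.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *CRYPTO '88*, LNCS 403, 27–35.

Brightwell, G. and Tetali, P. (2003). The number of linear extensions of the Boolean lattice. *Order* 20, 333–345.

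Cover, T. and Van Campenhout, J. (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* 7, 657–661.

Faigle, U. and Kern, W. (1992). The Shapley value for cooperative games under precedence constraints. *Int. J. Game Theory* 21, 249–266.

Kalai, E. and Samet, D. (1987). On weighted Shapley values. *Int. J. Game Theory* 16, 205–222.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

Klartag, B. (2013). Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.* 22, 1–41. arXiv:1104.2791.

Kroupa, T., Vannucci, S. and Votroubek, T. (2022). Values of games for information decomposition. arXiv:2207.05519.

Perrone, P. and Ay, N. (2016). Hierarchical quantification of synergy in channels. *Front. Robot. AI* 2, 35.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

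Preston, C. (1974). A generalization of the FKG inequalities. *Comm. Math. Phys.* 36, 233–241.

Rauh, J. (2017). Secret sharing and shared information. *Entropy* 19, 601.

Rauh, J., Bertschinger, N., Olbrich, E. and Jost, J. (2014). Reconsidering unique information: towards a multivariate information decomposition. *Proc. IEEE ISIT*, 2232–2236.

Shapley, L. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317.

Sharir, M. and Welzl, E. (1992). A combinatorial bound for linear programming and related problems. *STACS 92*, LNCS 577, 569–579.

Shepp, L. (1982). The XYZ conjecture and the FKG inequality. *Ann. Probab.* 10, 824–827.

Stanley, R. (1986). Two poset polytopes. *Discrete Comput. Geom.* 1, 9–23.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Weber, R. (1988). Probabilistic values for games. In *The Shapley Value*, Cambridge University Press, 101–119.

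Williams, P. and Beer, R. (2010). Nonnegative decomposition of multivariate information. arXiv:1004.2515.
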